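# When Do Energy Storage Markets with Soft or Correlated Deadlines Admit Efficient Dominant-Strategy Mechanisms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parked Electric Vehicles (EVs) can store energy for the grid, but their deadlines are random and private. Satchidanandan and Dahleh gave a mechanism that is truthful and efficient in the infinite-horizon average, provided that the EVs' deadlines are independent and missing one is sufficiently costly. For bounded costs, publicly known lateness costs and IID days, we replace these two provisos by a condition called priceability. Under it, truth-telling is exactly dominant over any number of days, including one, whatever the correlation between EVs. The expected cost is optimal on every day if the operator knows the dependence structure, and is within $O(\sqrt L)$ of optimal over $L$ days otherwise. The optimum here may keep an EV late if it is returned without stored energy. Truth-telling can be made the unique dominant strategy at an arbitrarily small extra cost per day, and at none when lateness is sufficiently costly. Conversely, whenever priceability fails, there is a two-EV grid on which exact truthfulness and exact efficiency conflict at every finite horizon. There is another on which, under unknown correlation, dominance and efficiency conflict even asymptotically. A cost that depends only on the delay $m$ is priceable for all grids exactly when it has the form $J\lceil m/k\rceil$. This includes the flat cost of the earlier work, at every positive level.

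## I. Introduction

An Independent System Operator (ISO) that stores energy in EVs must schedule generation a day ahead, when each owner knows only the distribution of the time at which the car will be needed. That time, the *deadline*, is learned privately the next day. An owner can misreport both the distribution and the deadline.

Satchidanandan and Dahleh [1] addressed this with a Vickrey-Clarke-Groves (VCG) payment and a statistical test backed by fines that grow without bound. Their main theorem says that truth-telling is dominant and individually rational. Under a nondegeneracy condition, it is essentially the only dominant strategy and the market is efficient. These conclusions concern infinite-horizon averages. They require independent deadlines with full support, and a flat cost $J_m$ of missing a deadline that is sufficiently large. Correlated deadlines and gradually increasing lateness costs are left for future work. The following variant of the example in [1] shows that the hypotheses matter.

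**Example 1.** A day has two periods, and one unit of energy is demanded in the second. The generator can produce it in period 1 at cost $0$ or in period 2 at cost $4$. Reserves cost $11$ per unit. Two EVs have unit batteries, value stored energy at $1$ per unit, and each has deadline 1 with probability $1/2$. Early production costs $10$ if both leave after period 1, and $0$ otherwise.

Presuming independence, the mechanism of [1] estimates the cost of early production as $2.5$ and selects it. If the two deadlines always coincide, the actual cost is $5$, which is worse than using no storage.

Next let the deadlines be independent, but let $J_m=1$. An EV that bids probability $0.1$ for deadline 1, and reports accordingly, lowers the estimate to $0.5$. It collects the difference of $2$ per day and suffers a lateness cost of only $0.4$ per day. So the mechanism is not truthful.

There is a simple remedy. Bill each EV for the energy it takes away, and pay $1$ to each EV kept until period 2. Keep every EV that reports deadline 2, and keep one EV if neither does. No report is better than the true one. The expected cost falls to $0.25$ for independent deadlines and to $0.5$ for coinciding ones.

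The remedy works because one list of prices compensates exactly for every delay that the ISO may wish to impose. Such a list need not exist. If delays of one and two periods cost $1$ and $3$, then consecutive prices must differ by $1$, while prices two periods apart must differ by $3$. We show that this is the only obstruction, and that in the worst case no other mechanism avoids it. Throughout, costs are bounded, lateness costs are known to the ISO, and days are IID.

- **Theorem 1.** When the price lists exist, truth-telling is exactly dominant at every horizon, against adaptive opponents and under any correlation. Daily payments are bounded, and a truthful EV never has negative utility on any day. A special case gives all four conclusions of [1, Theorem 1] for every $J_m>0$, without full support or nondegeneracy. Another attains the lower cost that is possible when EVs may be kept late.
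- **Theorem 2.** Above an explicit threshold on the lateness cost, EVs can also be paid their marginal contributions, as in [1]. For independent deadlines this takes a single day. For correlated deadlines it is exactly truthful against every fixed sequence of opposing reports.
- **Theorem 3.** For every lateness cost and level of stakes that admit no price list, there are grids on which no mechanism has these incentive and efficiency guarantees.

**Notation:** We write $[T]=\{1,\dots,T\}$. The $t$-th unit vector is $\mathbf e_t$, and $\|\cdot\|$ is the Euclidean norm. Deleting the $i$-th entry of $\mathbf x$ gives $\mathbf x_{-i}$, and replacing it by $y$ gives $[y,\mathbf x_{-i}]$. Distributions on $[T]$ are vectors in $\mathbb R^T$.

## II. Related Work

The closest successor of [1] is [2], which is applied to demand response in [3]. It treats general valuations with independent types and infinite-horizon averages, and makes truth-telling optimal against all opponents who avoid bankruptcy. Like the linking mechanisms of Jackson and Sonnenschein [4], these mechanisms rely on the frequencies of many reports. Our positive results cover fewer valuations than [2], but their incentive guarantees need neither independence nor repetition. Theorem 3 shows that some restriction on valuations is unavoidable.

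The one-shot two-stage problem is due to Ieong, So and Sundararajan [5]. Singhal, Mitridati and Romao [6] recently adapted it to electricity markets. They obtain sequential ex post incentive compatibility, which presumes truthful opponents, and note that dominant strategies are unattainable in the general two-stage setting. We identify the lateness costs for which they are attainable. Tang and Jain [7] and Porter et al. [8] elicit distributions when the realized outcome is observed by the mechanism, whereas deadlines are never observed. Csóka [9] studies mechanisms that guarantee a truthful agent its utility whatever the others do. Huh and Kandasamy [10] learn mechanisms without a prior, for agents whose effective horizon is sublinear.

We use several known ideas. The duality between prices and cycles is Rochet's [11], and the quadratic score is Brier's [12]. Mixing in a strictly truthful mechanism appears in [13] and [10]. The benefit of ruling out overstated departure times is familiar from online auctions [14]. The first payment in Theorem 2 is an expected-externality payment in the spirit of [15].

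## III. Problem Formulation

There are $n$ EVs, a generator, reserves, and a known demand $\mathbf d\in\mathbb R^T$ over the $T\ge2$ periods of each day.

### A. EV Deadlines

The deadline profiles $\boldsymbol\delta(1),\boldsymbol\delta(2),\dots\in[T]^n$ are IID across days with an arbitrary joint law $P$. EV $i$ knows its marginal $\theta_i$ and learns $\delta_i(l)$ at the start of day $l$.

### B. Schedules and Cost Functions

A dispatch is a vector $\mathbf g$ in a set $\mathcal G\subset\mathbb R^T_{\ge0}$. A *schedule* $o$ assigns to each EV a release time $\tau_i\in[T]$ and stored energies $h_i(t)\in[0,B_i]$. These satisfy $h_i(0)=0$, and $h_i(t)=h_i(\tau_i)$ for $t\ge\tau_i$. The reserves supply
$$g_s(t)=d(t)-g(t)+\sum_i\big(h_i(t)-h_i(t-1)\big).$$

EV $i$ incurs the cost
$$c_i(\delta_i,o)=-h_i(T)\,\mathbb 1_{\{\tau_i\le\delta_i\}}+J_i(\delta_i,\tau_i).\tag{1}$$
The *lateness cost* $J_i(\delta,\tau)$ is known to the ISO. It is zero for $\tau\le\delta$, and is positive and nondecreasing in $\tau$ for $\tau>\delta$. Let $\underline J_i$ be its least positive value. The model of [1] is the flat case $J_i(\delta,\tau)=J_m\mathbb 1_{\{\tau>\delta\}}$.

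The total cost of a day is $c^g(\mathbf g)+c^s(\mathbf g_s)+\sum_ic_i(\delta_i,o)$. We assume that $c^g$ and $c^s$ are bounded on the arguments that can occur, and that all minima below are attained.

### C. The ISO's Objective

For a set $A$ of EVs, let $S(\mathbf g,\boldsymbol\tau,A)$ be the least value of $c^g(\mathbf g)+c^s(\mathbf g_s)-\sum_ih_i(T)$ over schedules with release times $\boldsymbol\tau$ in which $h_i(T)=0$ for $i\in A$. Define
$$f^h(\boldsymbol\delta,\mathbf g)=S(\mathbf g,\boldsymbol\delta,\emptyset),$$
$$f(\boldsymbol\delta,\mathbf g)=\min_{\boldsymbol\tau}\Big\{S\big(\mathbf g,\boldsymbol\tau,\{i:\tau_i>\delta_i\}\big)+\sum_iJ_i(\delta_i,\tau_i)\Big\},\tag{2}$$
and put
$$q^h(P)=\min_{\mathbf g}\mathbb E_Pf^h(\boldsymbol\delta,\mathbf g),\qquad q^*(P)=\min_{\mathbf g}\mathbb E_Pf(\boldsymbol\delta,\mathbf g).$$

The benchmark of [1] is $q^h$, in which deadlines are hard. Ours is $q^*\le q^h$, in which an EV may be kept late and is then returned empty. Requiring it to be empty costs nothing if $c^s$ is nondecreasing, that is, if surplus can be curtailed freely. Indeed, emptying a late EV in its last period leaves (1) unchanged and can only lower $\mathbf g_s$.

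The *stake* of EV $i$ is a number $D_i$, known to the ISO, such that
$$S(\mathbf g,[1,\boldsymbol\tau_{-i}],A)-S(\mathbf g,[T,\boldsymbol\tau_{-i}],A)\le D_i\tag{3}$$
for all $\mathbf g$, $\boldsymbol\tau_{-i}$ and $A\not\ni i$. It bounds what the grid can save by keeping that EV all day. We call EV $i$ *firm* if $\underline J_i\ge D_i$. This is an explicit form of the hypothesis that $J_m$ is sufficiently large.

### D. The Market Process

Before any deadline is drawn, each EV submits a sealed bid $\phi_i$ for $\theta_i$. We condition on the bids and treat them as constants.

On day $l$, the ISO first fixes a dispatch $\mathbf g_l$. The EVs then learn their deadlines and submit reports $\hat\delta_i(l)$. Finally the ISO chooses, possibly at random, a schedule $o_l$ and payments $p_i(l)$. Each EV must stay connected until its release time.

A report may be randomized. It may depend on $P$, on all bids, on all true deadlines up to the current day, and on all reports and decisions already made. It may not depend on random draws that are still to come.

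### E. The Mechanism Design Problem

EV $i$ has daily utility $u_i(l)=p_i(l)-c_i(\delta_i(l),o_l)$. Put $U_i^L=\sum_{l\le L}u_i(l)$ and $u_i^\infty=\liminf_LU_i^L/L$. Let $N_i^L$ be the number of its false reports up to day $L$.

Truth-telling is *dominant at horizon $L$* if it maximizes $\mathbb EU_i^L$ for every $P$ and all strategies of the others. It is *dominant in the long run* if, for every $P$ and all strategies of the others, its $u_i^\infty$ is almost surely at least that of any given alternative. We seek mechanisms that have these properties and attain $q^*(P)$.

## IV. Mechanism for EVs with Soft and Correlated Deadlines

### A. Price Lists

Fix a lateness cost $J$ and a stake $D$. A pair $(\delta,\tau)$ with $\delta<\tau$ is *useful* if $J(\delta,\tau)<D$ and either $\tau=T$ or $J(\delta,\tau+1)>J(\delta,\tau)$. Such a delay may be worth imposing, and it cannot be extended for free.

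**Definition 1.** The pair $(J,D)$ is *priceable* if there is a price list $\rho:[T]\to\mathbb R$ with $\rho(1)=0$ such that
$$0\le\rho(\tau)-\rho(\delta)\le J(\delta,\tau)\quad\text{for all }\delta<\tau,\tag{4}$$
with equality on the right for every useful pair.

A firm EV has no useful pair, so $\rho=0$ works. The flat cost of [1] is priceable for every $J_m$ and $D$, with $\rho(\tau)=J_m\mathbb 1_{\{\tau=T\}}$. Section V gives further cases.

### B. The Decision Rule

Fix $\epsilon\in[0,1]$. Put $f^\epsilon=(1-\epsilon)f+\epsilon f^h$ and $q^\epsilon(P)=\min_{\mathbf g}\mathbb E_Pf^\epsilon(\boldsymbol\delta,\mathbf g)$. The dispatch depends on what the ISO knows.

- *Known dependence.* The ISO knows a map $\boldsymbol\phi\mapsto P_{\boldsymbol\phi}$ from marginals to joint laws such that $P=P_{\boldsymbol\theta}$. Independence is one example. Then $\mathbf g_l$ minimizes $\mathbb E_{P_{\boldsymbol\phi}}f^\epsilon(\boldsymbol\delta,\mathbf g)$.
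- *Unknown dependence.* The dispatch $\mathbf g_l$ minimizes $\sum_{l'<l}f^\epsilon(\hat{\boldsymbol\delta}(l'),\mathbf g)$.

After receiving the day's reports, the ISO tosses a fresh coin that shows heads with probability $\epsilon$. On heads, it releases every EV at its reported deadline and uses a schedule attaining $f^h(\hat{\boldsymbol\delta}(l),\mathbf g_l)$. On tails, it uses a schedule attaining $f(\hat{\boldsymbol\delta}(l),\mathbf g_l)$ in (2) such that, for every $i$,
$$\tau_i=\hat\delta_i(l)\quad\text{or}\quad(\hat\delta_i(l),\tau_i)\text{ is useful}.\tag{5}$$
Lemma 1 in Appendix A shows that such a schedule exists.

EV $i$ is *protected* on a day if it is firm or the coin shows heads. A protected EV is released at its reported deadline. The probability $\epsilon_i$ of protection is $1$ for a firm EV and $\epsilon$ otherwise.

### C. The Payment Rule

Choose $\kappa_i\in(0,\underline J_i]$ and define the score
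$$R(\phi,t)=\frac{3t-\|\mathbf e_t-\phi\|^2}{3T}.$$
EV $i$ receives a reward and is billed for the energy it takes away:
$$p_i(l)=r_i(l)-h_i(T),\qquad r_i(l)=\begin{cases}\kappa_iR(\phi_i,\hat\delta_i(l))&\text{if protected},\\ \rho_i(\tau_i)&\text{otherwise}.\end{cases}\tag{6}$$

The bill removes any interest that the EV has in how it is charged. The price list makes every release time in (5) a best one for a truthful EV. The ISO can therefore choose among these times in response to the other EVs without changing this EV's utility. The score makes the preference for truth strict. It increases with the report, which deters early reports, and its range is too small to pay for a missed deadline.

**Theorem 1.** *Suppose that every $(J_i,D_i)$ is priceable, or that $\epsilon=1$. Put $\alpha_i=\epsilon_i\kappa_i/(3T)$. There are numbers $u_i^*$, depending on $P$ only through $\theta_i$, such that the following hold for every $P$ and every strategy profile.*

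1. *For every $L\ge1$,*
$$\mathbb EU_i^L\le Lu_i^*-\alpha_i\big(L\|\phi_i-\theta_i\|^2+\mathbb EN_i^L\big),\tag{7}$$
*and $\mathbb EU_i^L=Lu_i^*$ if EV $i$ is truthful. Thus truth-telling is dominant at every horizon, and no coalition can increase its total expected utility.*

2. *Almost surely,*
$$u_i^\infty\le u_i^*-\alpha_i\Big(\|\phi_i-\theta_i\|^2+\limsup_L\frac{N_i^L}{L}\Big),\tag{8}$$
*and $u_i^\infty=u_i^*$ if EV $i$ is truthful. Thus truth-telling is dominant in the long run. If $\epsilon_i>0$, attaining $u_i^*$ requires $\phi_i=\theta_i$ and $N_i^L/L\to0$.*

3. *A truthful EV has $u_i(l)\ge0$ on every day and in every realization.*

4. *If all EVs are truthful, the expected cost of each day is $q^\epsilon(P)$ under known dependence. Under unknown dependence, the expected cost of $L$ days is at most*
$$Lq^\epsilon(P)+3\bar C\sqrt{T^nL},$$
*where $\bar C=\sup f^\epsilon-\inf f^\epsilon$. In both cases, the average cost tends to $q^\epsilon(P)$ almost surely on the event that $\phi_i=\theta_i$ and $N_i^L/L\to0$ for all $i$. Moreover,*
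$$q^*(P)\le q^\epsilon(P)\le\min\Big\{q^h(P),\;q^*(P)+\epsilon\sum_{i\text{ not firm}}D_i\Big\}.\tag{9}$$

*Proof.* See Appendix A. ∎

Taking $\epsilon=1$ gives the four conclusions of [1, Theorem 1], with its benchmark $q^h$, for every $J_m>0$. Taking $\epsilon=0$ attains $q^*$, though an EV that is not firm then has other dominant strategies as well. A small $\epsilon>0$ restores uniqueness at a cost of order $\epsilon$ per day. If all EVs are firm, uniqueness and optimality hold together.

### D. Paying Marginal Contributions

The mechanism of [1] leaves each truthful EV its marginal contribution in the long run. The rewards in (6) need not do so. For firm EVs this feature can be kept, still without tests or fines.

Let $f_{-i}$ and $q_{-i}$ be defined like $f^h$ and $q^h$, with $h_i\equiv0$. In part 1 below, a profile of marginals stands for their product.

**Theorem 2.** *Suppose that all EVs are firm. Keep the decision rule and change only the rewards $r_i(l)$.*

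1. *Let the deadlines be known to be independent, and let $\mathbf g(\boldsymbol\phi)$ be the dispatch. Set*
$$r_i(l)=q_{-i}(\boldsymbol\phi_{-i})-\mathbb E_{\boldsymbol\delta_{-i}\sim\boldsymbol\phi_{-i}}f\big([\hat\delta_i(l),\boldsymbol\delta_{-i}],\mathbf g(\boldsymbol\phi)\big).$$
*Then truth-telling is dominant at every horizon and in the long run. It earns $q_{-i}(\boldsymbol\phi_{-i})-q^*([\theta_i,\boldsymbol\phi_{-i}])\ge0$ per day in expectation.*

2. *Let $P$ be arbitrary and unknown. Choose the rewards so that, for every $L$,*
$$\sum_{l\le L}r_i(l)=\min_{\mathbf g}\sum_{l\le L}f_{-i}(\hat{\boldsymbol\delta}_{-i}(l),\mathbf g)-\min_{\mathbf g}\sum_{l\le L}f(\hat{\boldsymbol\delta}(l),\mathbf g).\tag{10}$$
*For every sequence of its own deadlines, every fixed sequence of the others' reports and every $L$, truth-telling maximizes $U_i^L$ and makes it nonnegative. If all EVs are truthful, then $u_i^\infty=q_{-i}(P)-q^*(P)$ almost surely.*

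*Proof.* See Appendix B. ∎

Part 2 holds the others' reports fixed, as does the dominance statement in [1, Theorem 1]. Unlike part 1, it makes no claim about opponents who react to a deviation.

### E. Necessity of Priceability

The next theorem covers all mechanisms that follow the process of Section III-D. They may randomize, choose any schedules, and make any payments with finite expectations.

**Theorem 3.** *Suppose that $(J,D)$ is not priceable. For each statement below there is a grid with nondecreasing $c^s$ and two EVs for which it holds. In these grids EV 1 has lateness cost $J$ and stake $D$, and EV 2 is firm with a flat cost.*

1. *Let $L\ge1$. Suppose that a mechanism has expected cost $Lq^*(P)$ under truth-telling for every product law $P$ with full support. Then, for some such $P$, EV 1 gains in expectation by lying against a fixed bid and a constant report of EV 2.*

2. *Consider mechanisms that do not know $P$. There is $c>0$ such that, for all large $L$, each of them either has expected cost at least $L(q^*(P)+c)$ under truth-telling for some $P$, or lets EV 1 gain at least $cL$ in expectation for some $P$ and some strategy of EV 2.*

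   *Furthermore, no such mechanism with finite truthful long-run utilities both makes truth-telling dominant in the long run and has truthful average cost tending almost surely to $q^*(P)$ for every $P$. Both claims hold even if EVs observe only their own deadlines and past reports.*

*Proof.* See Appendix C. ∎

Priceability is therefore the weakest condition on an EV's lateness cost and stake under which these guarantees can be given for all grids. A particular grid may of course admit a mechanism without it.

## V. Computing Price Lists

Definition 1 is a system of $O(T^2)$ difference constraints in $T$ unknowns. The Bellman-Ford algorithm finds a price list, or shows that none exists, in $O(T^3)$ operations. When the cost depends only on the length of the delay, there is a closed form.

**Proposition 1.** *Let $J(\delta,\tau)=\lambda(\tau-\delta)$ for $\tau>\delta$, where $0<\lambda(1)\le\dots\le\lambda(T-1)$. Let $k$ be the largest $m$ with $\lambda(m)=\lambda(1)$, and put $\sigma(m)=\lambda(1)\lceil m/k\rceil$. Let $m_0$ be the largest $m$ with $\lambda(m)<D$, or $0$ if there is none. Then $(J,D)$ is priceable if and only if either $m_0=0$ or all of the following hold:*

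1. *$\lambda(m)\ge\sigma(m)$ for every $m$;*
2. *$\lambda(m)=\sigma(m)$ for $m\le m_0$;*
3. *$m_0=T-1$, or $k$ divides $m_0$.*

*In the latter case, $\rho(t)=\sigma(T-1)-\sigma(T-t)$ is a price list. In particular, $J$ is priceable for every stake if and only if $\lambda=\sigma$.*

*Proof.* See Appendix D. ∎

The flat cost is the case $k=T-1$, and a cost linear in the delay is the case $k=1$. Table I gives examples.

**Table I. Price lists for $T=4$**

| $(\lambda(1),\lambda(2),\lambda(3))$ | Priceable exactly for | A price list |
|---|---|---|
| $(1,1,1)$ | all $D$ | $(0,0,0,1)$ |
| $(1,1,2)$ | all $D$ | $(0,1,1,2)$ |
| $(1,2,3)$ | all $D$ | $(0,1,2,3)$ |
| $(1,4,9)$ | $D\le4$ | $(0,1,2,3)$ |
| $(2,3,4)$ | $D\le2$ | $(0,0,0,0)$ |

## VI. Extensions

Parts 1–3 of Theorem 1 use only three facts about the schedule: it satisfies (5), protected EVs leave at their reported deadlines, and EVs kept beyond their reports leave empty. These parts therefore survive approximate optimization, varying demand and network constraints, as long as those three facts remain true.

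Several questions remain. We take lateness costs to be public, although a lower bound on $\underline J_i$ is enough for an EV that is always protected. We make no claim about the ISO's budget. The grids in Theorem 3 have nonconvex reserve costs, and more lateness costs may be manageable when $c^s$ is convex and separable over time.

## VII. Conclusion

With known lateness costs, truthful storage markets do not require an infinite horizon, independent deadlines or a large cost of lateness. It is enough that one price list per EV compensates for every useful delay. When no such list exists, there are grids on which dominance and efficiency are incompatible. Among costs that depend only on the delay, the uniform staircases are exactly those that work on every grid.

## Appendix A. Proof of Theorem 1

We use two lemmas, which are proved in Appendix E.

**Lemma 1.** *The minimum in (2) is attained at some $\boldsymbol\tau$ such that, for each $i$, either $\tau_i=\delta_i$ or $(\delta_i,\tau_i)$ is useful. Moreover, $f\le f^h\le f+\sum_{i\text{ not firm}}D_i$.*

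**Lemma 2.** *We have $0<R\le1$. For $t<t'$,*
$$\frac1{3T}\le R(\phi,t')-R(\phi,t)\le1-\frac1{3T}.$$
*Also, $\mathbb E_{t\sim\theta}[R(\theta,t)-R(\phi,t)]=\|\phi-\theta\|^2/(3T)$.*

Fix an EV $i$ and a day $l$. Write $\delta$, $\hat\delta$ and $\tau$ for its deadline, report and release time. By (1) and (6),
$$u_i(l)=r_i(l)-J_i(\delta,\tau)-h_i(T)\mathbb 1_{\{\tau>\delta\}}\le r_i(l)-J_i(\delta,\tau).\tag{11}$$
Equality holds if $\hat\delta=\delta$, because an EV kept beyond its report leaves empty.

If the EV is not protected, (4) gives $u_i(l)\le\rho_i(\tau)-J_i(\delta,\tau)\le\rho_i(\delta)$. If $\hat\delta=\delta$, then (5) makes these equalities.

If the EV is protected, then $\tau=\hat\delta$. By Lemma 2, a report $\hat\delta<\delta$ lowers the reward by at least $\kappa_i/(3T)$. A report $\hat\delta>\delta$ raises it by at most $\kappa_i-\kappa_i/(3T)$, and incurs a lateness cost of at least $\underline J_i\ge\kappa_i$.

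Let $\xi_l$ indicate protection on day $l$, and define
$$w_l=\xi_l\kappa_iR(\phi_i,\delta_i(l))+(1-\xi_l)\rho_i(\delta_i(l)),$$
omitting the second term if $\epsilon_i=1$. We have shown that
$$u_i(l)\le w_l-\frac{\kappa_i}{3T}\,\xi_l\,\mathbb 1_{\{\hat\delta_i(l)\ne\delta_i(l)\}},\tag{12}$$
with equality when the report is true. Since $w_l\ge0$, part 3 follows.

Put $u_i^*=\mathbb E_{t\sim\theta_i}[\epsilon_i\kappa_iR(\theta_i,t)+(1-\epsilon_i)\rho_i(t)]$. By Lemma 2, the $w_l$ are IID with mean $u_i^*-\alpha_i\|\phi_i-\theta_i\|^2$. The coin is tossed after the reports, so $(\xi_l-\epsilon_i)\mathbb 1_{\{\hat\delta_i(l)\ne\delta_i(l)\}}$ is a bounded martingale difference sequence. Summing (12) and taking expectations proves part 1. The strong laws for IID variables and for bounded martingale differences give, almost surely,
$$U_i^L/L\le u_i^*-\alpha_i\big(\|\phi_i-\theta_i\|^2+N_i^L/L\big)+o(1),$$
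with equality for a truthful EV. Taking the limit inferior proves part 2.

For part 4, inequality (9) follows from Lemma 1. Let $Y_l$ be $f^h(\boldsymbol\delta(l),\mathbf g_l)$ on heads and $f(\boldsymbol\delta(l),\mathbf g_l)$ on tails. This is the cost of day $l$ whenever that day's reports are true. Its conditional mean, given the history up to the choice of $\mathbf g_l$, is
$$Q_l=\sum_{\boldsymbol\delta}P(\boldsymbol\delta)f^\epsilon(\boldsymbol\delta,\mathbf g_l).$$
Under known dependence and truthful bids, $Q_l=q^\epsilon(P)$.

Under unknown dependence, let $\hat P_l$ be the empirical law of the first $l$ reported profiles. For every $\mathbf g$, the means of $f^\epsilon(\cdot,\mathbf g)$ under $P$ and $\hat P_l$ differ by at most $\frac12\bar C\|\hat P_l-P\|_1$. Hence
$$0\le Q_{l+1}-q^\epsilon(P)\le\bar C\|\hat P_l-P\|_1.\tag{13}$$
With truthful reports, the Cauchy-Schwarz inequality gives
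$$\mathbb E\|\hat P_l-P\|_1\le\sum_{\boldsymbol\delta}\sqrt{P(\boldsymbol\delta)/l}\le\sqrt{T^n/l}.$$
The total expected excess is therefore at most $\bar C(1+2\sqrt{T^nL})\le3\bar C\sqrt{T^nL}$.

Finally, suppose that the bids are true and that false reports have density zero. Then $\hat P_l\to P$ almost surely, so $Q_l\to q^\epsilon(P)$ in both cases. The averages of $Y_l-Q_l$ tend to zero by the martingale strong law. The actual cost differs from $Y_l$ by a bounded amount, and only on days of density zero. This proves the last claim. ∎

## Appendix B. Proof of Theorem 2

All EVs are released at their reported deadlines, and $f=f^h$ by Lemma 1. Thus $f$ is nonincreasing in $\delta_i$, and by (3) it varies by at most $D_i\le\underline J_i$ as $\delta_i$ varies. Also $f\le f_{-i}$. Relation (11) remains valid.

For part 1, write the reward as $q_{-i}(\boldsymbol\phi_{-i})-\beta(\hat\delta_i(l))$. The function $\beta$ depends only on the bids, is nonincreasing, and varies by at most $\underline J_i$. So (11) gives
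$$u_i(l)\le q_{-i}(\boldsymbol\phi_{-i})-\beta(\delta_i(l)),$$
with equality for a true report. The variables $\beta(\delta_i(l))$ are IID. Their mean is the expected cost of the dispatch $\mathbf g(\boldsymbol\phi)$ under $[\theta_i,\boldsymbol\phi_{-i}]$. This is at least $q^*([\theta_i,\boldsymbol\phi_{-i}])$, with equality if $\phi_i=\theta_i$. Taking expectations, or applying the strong law, proves dominance. Nonnegativity follows from $f\le f_{-i}$.

For part 2, write the right side of (10) as $\Phi_{-i}-\hat\Phi$. Let $\Phi$ be the value of $\hat\Phi$ when EV $i$'s reports are replaced by its deadlines. Let $N^+$ count the days with $\hat\delta_i(l)>\delta_i(l)$. Using a minimizer for $\hat\Phi$ in the problem defining $\Phi$ gives $\Phi\le\hat\Phi+D_iN^+$. Therefore
$$U_i^L\le\Phi_{-i}-\hat\Phi-\underline J_iN^+\le\Phi_{-i}-\Phi.$$
The right side is nonnegative and is attained by truth-telling. If all EVs are truthful, it equals $L\big(q_{-i}(\hat P_L)-q^*(\hat P_L)\big)$. Both optimal values are Lipschitz in the law because costs are bounded, and $\hat P_L\to P$ almost surely. ∎

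## Appendix C. Proof of Theorem 3

The first lemma supplies a profitable cycle of lies. The second lets us build grids in which each lie can be used. Both are proved in Appendix E.

**Lemma 3.** *Suppose that $(J,D)$ is not priceable. Then there are distinct $x_1,\dots,x_K\in[T]$, with $K\ge2$, and a labeling of each index $j$ as active or idle, with the following properties. Put $y_j=x_{j-1}$, where $x_0=x_K$. The pair $(y_j,x_j)$ is useful for every active $j$, and*
$$\Gamma:=\sum_j\gamma_j>0,\qquad\text{where }\gamma_j=\begin{cases}J(y_j,x_j)&j\text{ active},\\-J(x_j,y_j)&j\text{ idle}.\end{cases}$$

Take two EVs with $B_1=1$ and $B_2=2$. An *offer* $(a,t)$, with $a\in\{1,2,3\}$ and $t\ge2$, consists of storing $a$ units in period 1 and returning them in period $t$. It is *usable* if $a\le\sum_iB_i\mathbb 1_{\{\tau_i\ge t\}}$. The null offer stores nothing and is always usable. A *list* assigns prices to a set of offers that includes the null offer.

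**Lemma 4.** *Given finitely many lists, there are a demand, a bounded nondecreasing $c^s$, and one dispatch $\mathbf g^j$ per list, with the following properties under $\mathbf g^j$. An offer of list $j$ can be carried out exactly when it is usable. Carrying it out makes $c^s$ equal to its price and leaves both EVs empty. Every schedule that carries out no such offer costs at least $1$ more than the null offer with the same release times.*

Some index is active, so $0<\underline J<D$. Give EV 2 the flat lateness cost $2DT$. All prices below lie in $[0,DT]$. Hence EV 2 is firm and is never late in an optimal schedule.

In each grid we will find, for every $j$, a dispatch and a report $s_j$ of EV 2 with the following property. Every optimal schedule $o$ for the reports $(y_j,s_j)$ has $\tau_1=x_j$ if $j$ is active, and $\tau_1\le y_j$ if $j$ is idle. Since $h_1(T)=0$ and $J(x_j,\cdot)$ is nondecreasing, this property implies
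$$c_1(y_j,o)-c_1(x_j,o)\ge\gamma_j.\tag{14}$$

Let $W_L$ be EV 1's total payment over $L$ days, minus its costs evaluated at its reports. It depends only on the bids, the reports and the mechanism's randomness. We have
$$U_1^L=W_L+\sum_{l\le L}\big[c_1(\hat\delta_1(l),o_l)-c_1(\delta_1(l),o_l)\big].\tag{15}$$

### Part 1

*The grid.* Let $\phi^0$ be uniform on $[T]$. Put $\mathbf v_j=\mathbf e_{y_j}-\mathbf e_{x_j}$ and $\psi_j=\phi^0+\mathbf v_j/(2T)$. The $\mathbf v_j$ are distinct, have equal norms, and sum to zero. List $j$ contains:

- the null offer, at price $2D-\underline JR(\psi_j,1)$;
- $(1,t)$ for each $t\ge2$, at price $2D-\underline JR(\psi_j,t)$;
- $(2,2)$, at price $D$;
- $(3,x_j)$, at price $0$, if $j$ is active.

The prices in the first two items exceed $D$. If $\tau_2=1$, changing $\tau_1$ alters the cheapest usable price by less than $\underline J$. If $\tau_2\ge2$, that price is $0$ or $D$. So $D$ is a stake for EV 1.

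Consider dispatch $\mathbf g^j$ and the reports $(y_j,T)$. If $j$ is active, the offer $(3,x_j)$ with $\tau_1=x_j$ costs $J(y_j,x_j)<D$. Every other offer costs at least $D$, and a later release costs strictly more because the pair is useful. If $j$ is idle, the best offer is $(2,2)$, and EV 1 is not kept late. Thus (14) holds under $\mathbf g^j$ with $s_j=T$.

It remains to choose $c^g$. For a law $\theta_2$, define linear functionals on $\mathbb R^T$ by
$$\Lambda_j(\phi)=\sum_{t,s}\phi(t)\theta_2(s)\big[f((t,s),\mathbf g^j)-c^g(\mathbf g^j)\big].$$
They do not depend on $c^g$. For $s=1$, Lemma 2 shows that the bracket equals $2D-\underline JR(\psi_j,t)$. So if $\theta_2=\mathbf e_1$ and $j'\ne j$, then
$$\Lambda_{j'}(\mathbf v_j)-\Lambda_j(\mathbf v_j)=\frac{\underline J}{3T^2}\langle\mathbf v_j,\mathbf v_j-\mathbf v_{j'}\rangle>0.$$
Fix $\theta_2$ with full support and so close to $\mathbf e_1$ that all these differences remain positive. Set $c^g(\mathbf g^j)=2D-\Lambda_j(\phi^0)$, so that all dispatches tie at $\phi^0\times\theta_2$. By linearity, $\mathbf g^j$ is the unique optimal dispatch for $(\phi^0+\eta\mathbf v_j)\times\theta_2$, for every $\eta\in(0,1/T)$.

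*The contradiction.* The expected cost of each day is at least $q^*$, because the dispatch precedes the deadlines. An exactly efficient mechanism must therefore use an optimal dispatch and an optimal schedule almost surely on each day. Every sequence of $L$ report profiles has positive probability under a law with full support. Hence, after the bids $(\phi^0+\eta\mathbf v_j,\theta_2)$ and any reports, the mechanism almost surely uses $\mathbf g^j$ and schedules that are optimal for those reports.

Let EV 2 bid $\theta_2$ and always report $T$. Let $V(\phi)$ be the expected utility of a truthful EV 1 whose law is $\phi$. Suppose that truth-telling is optimal for every $\phi$ with full support.

An EV with law $\phi^0$ can bid $\phi^0+\eta\mathbf v_j$ and, whenever its deadline is $x_j$, report $y_j$ with probability $\eta T$. Its reports are then IID with the law that it bid. By (14) and (15),
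$$V(\phi^0)\ge V(\phi^0+\eta\mathbf v_j)+L\eta\gamma_j.$$

An EV with law $\phi$ can bid $\phi^0$ and report its deadlines truthfully. Its expected utility $F(\phi)$ is a polynomial in $\phi$. We have $V(\phi)\ge F(\phi)$ and $V(\phi^0)=F(\phi^0)$. Therefore
$$\sum_j\big[F(\phi^0)-F(\phi^0+\eta\mathbf v_j)\big]\ge L\eta\Gamma.$$
Since $\sum_j\mathbf v_j=0$, the left side is $O(\eta^2)$ as $\eta\downarrow0$. This contradicts $\Gamma>0$.

### Part 2

*The grid.* Use a single dispatch, with $c^g=0$. Its list contains the null offer at price $D(T-1)$. For each $t\ge2$, it contains $(3,t)$ at price $D(T-t)$ and $(2,t)$ at price $D(T-t+1)$. The cheapest usable price is
$$D(T-\tau_2)+D\,\mathbb 1_{\{\tau_1<\tau_2\}},$$
so $D$ is a stake for EV 1.

For active $j$, take $s_j=x_j$. Releasing both EVs at $x_j$ costs $D(T-x_j)+J(y_j,x_j)$. Releasing either one earlier costs at least $D(T-x_j+1)$, and releasing EV 1 later adds lateness cost. For idle $j$, take $s_j=1$. Then only the null offer is usable without making EV 2 late, so EV 1 is not kept late. Thus (14) holds in both cases.

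Let $X_L\ge0$ be the total over $L$ days of the schedule's cost minus the optimal cost, both evaluated at the reports. Schedules that carry out offers have finitely many possible costs. By Lemma 4, every nonoptimal schedule therefore exceeds the optimum by at least some fixed $\Delta>0$. Differences of values of $c_1$, and the numbers $|\gamma_j|$, are at most $M=1+\max J$. Put $b=2M/\Delta$. Then (14) holds for *every* schedule once $b$ times its excess cost is subtracted from the right side.

Let $P_0$ be uniform on $[T]^2$. Obtain $P_1$ from $P_0$ by moving mass $1/(2T^2)$ from $(x_j,s_j)$ to $(y_j,s_j)$ for each $j$. The $x_j$ are distinct and form a cycle, so $P_1\ge P_0/2$ and $P_1$ has uniform marginals. Define two laws of report sequences:
$$\mathbb Q_0=P_0^\infty,\qquad\mathbb Q_1=P_0\times P_1\times P_1\times\cdots.$$
Note that $\mathbb Q_1\le2P_1^\infty$. In both scenarios below, the two true deadlines are equal and uniformly distributed, and both bids are $\phi^0$.

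*First scenario.* EV 2 reports a fixed sequence $s(1),s(2),\dots$. Against it, EV 1 has the following deviation. On each day $l\ge2$ with $(\delta_1(l),s(l))=(x_j,s_j)$ for some $j$, it reports $y_j$ with probability $1/2$. It is otherwise truthful.

Average over IID uniform sequences $s$. The reports then have law $\mathbb Q_0$ if EV 1 is truthful, and $\mathbb Q_1$ if it deviates. By (15), the deviation earns
$$U_1^L\ge W_L+\sum_{l=2}^LZ_l-bX_L.\tag{16}$$
Here $Z_l=\gamma_j$ if lie $j$ is told on day $l$, and $Z_l=0$ if none is told. The $Z_l$ are IID with mean $\mu=\Gamma/(2T^2)>0$.

*Second scenario.* EV 2 is truthful on day 1. It then compares EV 1's first report with its own first deadline. If they agree, it draws each later report from the conditional law of the second coordinate under $P_1$, given that the first coordinate equals its own deadline that day. Otherwise it draws each later report uniformly and independently.

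In this scenario we make one adjustment on day 1: EV 2 submits an independent uniform draw in place of its true deadline, while still using that deadline for the comparison. If EV 1 is truthful, the reports then have law $\mathbb Q_1$. Suppose instead that EV 1 shifts its first report cyclically by one and is truthful afterwards. Then the reports have law $\mathbb Q_0$, and
$$U_1^L\ge W_L-M.\tag{17}$$

*Finite horizons.* Suppose that no deviation gains more than $G$ in expectation. Suppose also that the truthful expected cost under $P_1$ is at most $Lq^*(P_1)+H$. There is only one dispatch, so $\mathbb E_{P_1^\infty}X_L\le H$, and hence $\mathbb E_{\mathbb Q_1}X_L\le2H$. By (16) and (17),
$$\mathbb E_{\mathbb Q_0}W_L+G\ge\mathbb E_{\mathbb Q_1}W_L+(L-1)\mu-2bH,$$
$$\mathbb E_{\mathbb Q_1}W_L+G\ge\mathbb E_{\mathbb Q_0}W_L-M.$$
Adding these gives $2G+2bH\ge(L-1)\mu-M$. The first claim follows with $c=\mu/(4+4b)$.

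*The long run.* Suppose that a mechanism has the properties in the second claim. Efficiency and the strong law give $X_L/L\to0$ almost surely under $P_1^\infty$, and hence under $\mathbb Q_1$. Put $w=\liminf_LW_L/L$. Under $\mathbb Q_1$ this is the truthful long-run utility in the second scenario, so it is finite. Dominance in the two scenarios, together with (16) and (17), gives
$$\mathbb E_{\mathbb Q_0}\arctan w\ \ge\ \mathbb E_{\mathbb Q_1}\arctan(w+\mu)\ >\ \mathbb E_{\mathbb Q_1}\arctan w\ \ge\ \mathbb E_{\mathbb Q_0}\arctan w.$$
This is a contradiction. ∎

## Appendix D. Proof of Proposition 1

If $m_0=0$, no pair is useful and $\rho=0$ works. Assume $m_0\ge1$, so that $m_0\ge k$.

Suppose that $\rho$ is a price list. For each $\delta<T$, the pair $(\delta,\min\{\delta+k,T\})$ is useful and has cost $\lambda(1)$. Chaining these pairs gives
$$\rho(T)-\rho(\delta)=\sigma(T-\delta).$$
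Applying (4) to $(T-m,T)$ gives condition 1. That pair is useful when $m\le m_0$, which gives condition 2. If $m_0<T-1$, the pair $(T-1-m_0,T-1)$ is useful. Hence $\sigma(m_0+1)-\sigma(1)=\sigma(m_0)$, which forces $k$ to divide $m_0$.

Conversely, assume conditions 1–3 and let $\rho(t)=\sigma(T-1)-\sigma(T-t)$. Since $\sigma$ is nondecreasing and subadditive, for $m=\tau-\delta>0$ we have
$$0\le\rho(\tau)-\rho(\delta)=\sigma(T-\tau+m)-\sigma(T-\tau)\le\sigma(m)\le\lambda(m).$$
A useful pair has $m\le m_0$, and either $\tau=T$ or $\lambda(m+1)>\lambda(m)$. In the latter case $k$ divides $m$, by condition 2 if $m<m_0$ and by condition 3 if $m=m_0$. In both cases the last two inequalities are equalities.

The final statement follows by taking $D>\lambda(T-1)$ in one direction. In the other, conditions 1–3 hold for every $D$ when $\lambda=\sigma$. ∎

## Appendix E. Proofs of the Lemmas

*Proof of Lemma 1.* A connected battery may be left idle, so $S$ is nonincreasing in each release time. It is nondecreasing in $A$. For $i\in A$, put $A'=A\setminus\{i\}$. By (3),
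$$\begin{aligned}S(\mathbf g,[\delta_i,\boldsymbol\tau_{-i}],A')&\le S(\mathbf g,[1,\boldsymbol\tau_{-i}],A')\\&\le S(\mathbf g,[T,\boldsymbol\tau_{-i}],A')+D_i\le S(\mathbf g,\boldsymbol\tau,A)+D_i.\end{aligned}\tag{18}$$
Start from a minimizer in (2) and treat the EVs one at a time.

- If $\tau_i\le\delta_i$, raise $\tau_i$ to $\delta_i$.
- If $\tau_i>\delta_i$ and $J_i(\delta_i,\tau_i)\ge D_i$, lower $\tau_i$ to $\delta_i$. By (18), the lateness cost saved covers the increase in $S$.
- Otherwise, raise $\tau_i$ to the last time with the same lateness cost. The resulting pair is useful.

No step increases the objective or changes another release time, which proves the first claim. In the resulting minimizer no firm EV is late. Applying (18) to each late EV gives the upper bound on $f^h$. The lower bound follows by taking $\boldsymbol\tau=\boldsymbol\delta$ in (2). ∎

*Proof of Lemma 2.* The inequalities follow from $0\le\|\mathbf e_t-\phi\|^2\le2$. Since $\mathbb E_{t\sim\theta}\mathbf e_t=\theta$, we have
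$$\mathbb E\|\mathbf e_t-\phi\|^2=\mathbb E\|\mathbf e_t-\theta\|^2+\|\theta-\phi\|^2,$$
which gives the identity. ∎

*Proof of Lemma 3.* Form a directed multigraph on $[T]$. For all $x\ne y$, include an idle arc from $y$ to $x$ of weight $-J(x,y)$. For each useful pair $(y,x)$, include an active arc from $y$ to $x$ of weight $J(y,x)$. A function $\rho$ with $\rho(1)=0$ is a price list exactly when $\rho(x)-\rho(y)$ is at least the weight of every arc from $y$ to $x$.

Suppose that no simple cycle has positive weight. Then the largest weight of a walk from $1$ to $x$ is finite, and it defines such a function $\rho(x)$. So if $(J,D)$ is not priceable, there is a simple cycle of positive weight. Its vertices and arcs give the $x_j$ and their labels. ∎

*Proof of Lemma 4.* Let there be $K'$ lists. Put $\mathbf d=10K'(\mathbf e_1+\mathbf e_2)$, $\mathbf z_j=10j(\mathbf e_1-\mathbf e_2)$ and $\mathbf g^j=\mathbf d-\mathbf z_j\ge0$. Associate the vector $\mathbf z_j+a(\mathbf e_1-\mathbf e_t)$ with the offer $(a,t)$ of list $j$, and the vector $\mathbf z_j$ with its null offer.

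Let $c^s(\mathbf x)$ be the least price of an offer whose vector is coordinatewise at least $\mathbf x$. If there is no such offer, let it be the largest price plus $4$. This function is bounded and nondecreasing.

Under $\mathbf g^j$ we have $\mathbf g_s=\mathbf z_j+\mathbf u$, where $u(t)\in[-3,3]$ is the total energy injected into the EVs in period $t$. The first two coordinates show that no vector from another list dominates $\mathbf g_s$. A vector of list $j$ dominates it exactly when $\mathbf u\le a(\mathbf e_1-\mathbf e_t)$, with $a=0$ for the null offer. The coordinates on the right sum to zero, and those on the left sum to $h_1(T)+h_2(T)\ge0$. So equality holds, and both EVs leave empty.

Such a flow is feasible exactly when the EVs still connected in period $t$ have total capacity at least $a$. Any other schedule pays at least $4$ more than the null offer, and earns at most $3$ from stored energy. ∎
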